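\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\vec#1{{\bf #1}}
\def\av#1{\left\langle #1\right\rangle}
\def\Prob{\mathrm{Prob}}
\def\Var{\mathrm{Var}}
\def\sd{\mathrm{sd}}
\def\bxi{\boldsymbol{\xi}}
\def\eps{\varepsilon}

\begin{document}

\title{On the Limit Distributions of the Mutual Information of Resolved Multiple-Ray MIMO Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The outage rate of a wideband multi-antenna link is usually computed by treating its mutual information as Gaussian. Here it is determined how far this can fail for channels made of independent unit-rank paths (rays), when the delays are resolved and no fading ray dominates. Zero-mean Gaussian channels of this kind are constructed, with fixed total signal-to-noise ratio and growing array gain, whose mutual information has mean linear in the antenna number and bounded variance, but has a lognormal limit of any positive skewness. Conversely, every limit law in this class is a convex nondecreasing image of a Gaussian. If rays of constant amplitude are admitted besides Rayleigh rays, all such images occur, which classifies the limit laws. As a consequence, the limiting distance from the mean to the 1\% outage rate can be any number between 0 and $2.3509$ standard deviations, and no other. The Gaussian formula gives $2.3263$. It can thus be pessimistic by the whole back-off, but optimistic only by about one percent of it. A finite-size version of the bound is also given.
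\end{abstract}

\section{Introduction}

\IEEEPARstart{O}{n} a slowly fading multi-antenna link, the usable rate is a low quantile of the mutual information \cite{Ozarow,Telatar}. For large arrays this quantile is commonly obtained from the mean and the variance alone, on the grounds that the distribution is nearly Gaussian \cite{MSS,Hochwald}. For narrowband channels at fixed signal-to-noise ratio (SNR) this has been proved for Kronecker correlations of bounded norm \cite{HKLNP}, for bounded variance profiles \cite{HLN} and recently for sparse ones \cite{WPJ}.

For wideband channels with many paths, a Gaussian law was proposed in \cite{Barriac}. Moustakas and Simon \cite{MS} then treated arbitrary delays and per-path correlations by the replica method, explicitly including paths of unit rank. They found that with $n$ antennas the mean is ${\cal O}(n)$, the variance is ${\cal O}(1)$ and all higher cumulants vanish. Their mean has since been justified for correlation matrices of bounded norm \cite{DL} and extended to other bounded covariances \cite{Zhuang}.

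Bounded norms exclude paths that enjoy the array gain. A single dominant path of this kind obviously spoils the Gaussian law. It is not obvious what happens when the paths are many, resolved in delay and individually negligible. One would like to know whether the conclusion of \cite{MS} survives there and, if not, how wrong the resulting outage rate can be.

In this paper we answer both questions for channels built from independent unit-rank paths, or \emph{rays}. The limit statements below concern sequences with resolved delays and no dominant fading ray (Assumptions \ref{as:res} and \ref{as:neg}).
\begin{itemize}
\item We construct zero-mean Gaussian channels whose mean and variance have the orders found in \cite{MS}, but whose higher cumulants do not vanish. The limit can be any lognormal law, even with the input that achieves the ergodic capacity (Theorem \ref{th:ex}).
\item We show that every limit law is that of $\varphi(Z)$, with $Z$ Gaussian and $\varphi$ convex and nondecreasing. When rays of constant amplitude are also allowed, all these laws occur (Theorem \ref{th:class}).
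\item We find the exact range of the limiting outage back-off in that class. For purely Rayleigh rays we locate its upper end to within about one percent at 1\% outage (Corollary \ref{cor}).
\item We bound the outage rate at finite size, for any geometry and SNR, by the true mean and variance and a measure of delay resolution (Theorem \ref{th:out}).
\end{itemize}

Several ideas are borrowed. Encoding a polynomial in the cycles of a graph is classical \cite{Valiant}, and two-diagonal fading channels at high SNR were studied in \cite{LSSZ}. Convexity of phase averages is the basic property of Ronkin functions \cite{PR}. By Ehrhard's inequality \cite{Ehrhard}, a convex function of a Gaussian vector is distributed as a convex function of one Gaussian. Lower-tail bounds in terms of the variance for such functions appear in \cite{PV,Valettas,Chen}, and the semiconvex case is discussed in \cite{GMRS}. The mutual information is not convex in the Gaussian gains, so these results do not apply to it. We adapt instead Borell's heat-flow proof of Ehrhard's inequality \cite{Borell}.

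\subsection{Outline}
Section \ref{sec:model} gives the channel model, and section \ref{sec:mi} the mutual information and the two assumptions. Section \ref{sec:frame} contains the construction, the classification and the outage bound. Their consequences are examined in section \ref{sec:an}. Appendices \ref{app:phase}--\ref{app:out} complete the proofs.

\subsection{Notation}
\subsubsection{Vectors/Matrices}
These are set in bold face, and $\dagger$ is the Hermitian conjugate. Logarithms are natural and $x_+=\max(x,0)$. We write $[x]_a^b$ for the point of $[a,b]$ nearest to $x$.

\subsubsection{Gaussian Variables}
$Z$ is a real standard Gaussian with distribution function $\Phi$, and $\vec Z$ is a vector of independent copies of it. We put $z_\eps=\Phi^{-1}(\eps)$.

\subsubsection{Expectations}
Averages are written $\av{\cdot}$ and standard deviations $\sd(\cdot)$. Constants $C$ are absolute, and constants $C_\eps$ depend only on $\eps$.

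\section{Multiple-Ray Channel Model}\label{sec:model}

There are $n_t$ transmit antennas, $n_r$ receive antennas, $M$ subcarriers and $L$ rays with integer delays $m_l$. The channel on subcarrier $k$ is
\begin{equation}\label{eq:model}
\hat{\vec G}_k=\sum_{l=1}^{L} g_l\,e^{2\pi i k m_l/M}\,\vec a_l\vec b_l^\dagger .
\end{equation}
The vectors $\vec a_l$, $\vec b_l$ are deterministic and arbitrary. The SNR of ray $l$ is $\rho_l=|\vec a_l|^2|\vec b_l|^2/n_r$, as in \cite{MS}. Only the receiver knows the gains $g_l$.

\subsection{Channel Statistics}
The gains are independent. A \emph{Rayleigh} ray has $g_l\sim{\cal CN}(0,1)$. A \emph{steady} ray has $g_l$ uniform on the unit circle, like the sub-paths of \cite{SCM}.

A Gaussian path with positive semidefinite Kronecker correlations is a sum of Rayleigh rays with a common delay. Hence (\ref{eq:model}) with Rayleigh rays is exactly the multipath model of \cite{MS}. The actual restriction is Assumption \ref{as:res} below, which generally fails if many rays share a delay.

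\section{Wideband Mutual Information}\label{sec:mi}

Fix an input covariance $\vec Q$ of trace $n_t$. With $\vec G=\sum_l g_l\vec a_l\vec b_l^\dagger$, let
\begin{equation}
F(\vec g)=\log\det\left(\vec I+\vec G\vec Q\vec G^\dagger\right).
\end{equation}
The mutual information per subcarrier is
\begin{equation}
I=\frac1M\sum_{k=0}^{M-1}\log\det\left(\vec I+\hat{\vec G}_k\vec Q\hat{\vec G}_k^\dagger\right).
\end{equation}

\subsection{The Phase Average}
Let $\xi_l=\log|g_l|^2$, and let $J(\bxi)$ be the average of $F$ over the phases of all gains. Then $J$ is the conditional mean of $I$ given the amplitudes. Define
\begin{equation}
\sigma^2=\Var(I),\quad \Delta^2=\av{(I-J)^2},\quad p_l=\frac{\partial J}{\partial\xi_l},
\end{equation}
so that $\sigma^2=\Var(J)+\Delta^2$. We call $p_l$ the \emph{share} of ray $l$. Appendix \ref{app:phase} proves the following.

\begin{lemma}\label{lem:phase}
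$J$ is convex in $\bxi$, and $0\le p_l\le1$. If the delays are drawn independently and uniformly modulo $M$, the average of $\Delta^2$ over the delays is at most
\begin{equation}\label{eq:delta}
\frac{\pi^2}{3}\,\frac{L\,(1+\log M)}{M}.
\end{equation}
\end{lemma}

\subsection{Statistics of Mutual Information}
For $0<\eps<1/2$, the outage rate and the normalized back-off are
\begin{align}
I_{out}(\eps)&=\inf\{R:\Prob(I\le R)\ge\eps\},\\
\beta(\eps)&=\left(\av{I}-I_{out}(\eps)\right)/\sigma .
\end{align}
The Gaussian approximation sets $\beta(\eps)=|z_\eps|$. We study sequences of channels with $\sigma>0$, along which all parameters may vary, subject to two conditions.

\begin{assumption}[Resolved Delays]\label{as:res}
$\Delta/\sigma\to0$.
\end{assumption}

\begin{assumption}[No Dominant Ray]\label{as:neg}
$\max_l p_l/\sigma\to0$ in probability, the maximum being over the Rayleigh rays.
\end{assumption}

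By Lemma \ref{lem:phase}, the first condition holds for all but a vanishing fraction of the delay vectors when (\ref{eq:delta}) is $o(\Var(J))$. The second is automatic when $\sigma\to\infty$.

\section{Mathematical Framework}\label{sec:frame}

\subsection{Channels with a Prescribed Limit Law}\label{sec:constr}

\begin{theorem}\label{th:ex}
Fix $\rho>0$. Let $\varphi$ be convex, nondecreasing, nonconstant and of at most exponential growth, and put $\tilde\varphi(z)=\av{\varphi(z+Z)}$. There is a sequence of channels (\ref{eq:model}) with Rayleigh rays only, distinct delays, $n_t=n_r=n\to\infty$, $\sum_l\rho_l=\rho$ and $\max_l\rho_l\to0$, with the following properties. Assumptions \ref{as:res} and \ref{as:neg} hold, $\av{I}/n$ has the same limit as for the i.i.d.\ Rayleigh channel of SNR $\rho$, and
\begin{equation}\label{eq:limit}
I-\av{I}\;\longrightarrow\;\tilde\varphi(Z)-\av{\tilde\varphi(Z)}
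\end{equation}
in distribution and with all moments. If steady rays are admitted, the same holds with $\varphi$ in place of $\tilde\varphi$. One may take $\vec Q=\vec I$, or a $\vec Q$ that achieves the ergodic capacity.
\end{theorem}

The idea is to arrange many rays in a chain that can only be used as a whole. On each subcarrier it is used when the product of its gains exceeds a threshold. The threshold varies over the band, and its distribution there plays the role of $\varphi''$.

\begin{IEEEproof}
Approximate $\varphi$ by the maximum of a large negative constant and finitely many supporting lines, one of them fixed. By dominated convergence this approximates both $\varphi(Z)$ and $\tilde\varphi(Z)$ in every $L^p$. By a diagonal argument it therefore suffices to treat
\begin{equation}\label{eq:hinge}
\varphi(z)=\sum_{j=1}^N w_j\,(z-t_j)_+,\qquad w_j>0 .
\end{equation}

\emph{The core matrix.} Take a directed path $v_0\to\cdots\to v_T$. For each $j$ add a vertex $u_j$ and edges $v_T\to u_j\to v_0$. Add also a side cycle of length $S$ through $u_j$, using $S-1$ new vertices. Let $\vec H$ have independent entries on the diagonal and on these edges, and zeros elsewhere.

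The $T$ path edges carry single Rayleigh gains $g_1,\dots,g_T$. Every other entry is a \emph{bundle}: a sum of $B$ Rayleigh rays of equal power, with total variance 1 unless specified below. In the version with steady rays, the diagonal entries at $v_0,\dots,v_T$ are single steady gains instead. The law of $\vec H$ does not depend on $B$.

The simple cycles are the $N$ side cycles and the $N$ main cycles through $v_0$. Any two main cycles meet, and main cycle $j$ meets only side cycle $j$. Expanding the determinant over disjoint cycles gives
\begin{equation}\label{eq:det}
\det\vec H=\prod_v H_{vv}\prod_{j}(1+x_j)\;\Big(1+c\prod_{t=1}^T g_t\Big),
\end{equation}
where
\begin{equation}
c=\sum_j\frac{y_j}{1+x_j},\qquad
y_j=\pm\frac{H_{v_Tu_j}H_{u_jv_0}}{H_{u_ju_j}\prod_{t=0}^T H_{v_tv_t}} .
\end{equation}
Here $x_j$ is, up to sign, the product of the edge entries of side cycle $j$ divided by the product of its diagonal entries.

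Put $Y=\sum_{t=1}^T\log|g_t|^2$. The average of $\log|1+\zeta e^{i\theta}|^2$ over $\theta$ is $(\log|\zeta|^2)_+$. Since $c$ is independent of the path gains, the mean of $\log|\det\vec H|^2$ given the path amplitudes equals a constant plus
\begin{equation}\label{eq:Lambda}
\int_{\av{Y}}^{Y}\Prob\left(\log|c|^2>-y\right)dy .
\end{equation}

\emph{The channel.} Let $\vec G$ be block diagonal. One block is $\sqrt s\,\vec H$. The other fills the remaining antennas with bundles of equal variance, chosen so that $\sum_l\rho_l=\rho$. Appendix \ref{app:constr} shows that if $s$, $n$, $B$ and $M$ are taken large in this order, then $I$ and $J$ are as close as desired, in every $L^p$, to (\ref{eq:Lambda}) plus a common constant. It also shows that $\av{I}/n$ has the stated limit, and that $\max_l\rho_l$ and the largest share of a bundled ray vanish.

\emph{The side cycles.} Let $b=\sd(Y)=\pi\sqrt{T/6}$, with $T$ so large that all $w_j<b$. Choose the variance of $H_{v_Tu_j}$ so that
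\begin{equation}
\av{\log|y_j|^2}=-\av{Y}-b\,t_j .
\end{equation}
Give one edge of side cycle $j$ the variance $\exp[-\pi\sqrt{S/3}\,\Phi^{-1}(w_j/b)]$.

Now let $S\to\infty$ with $T$ fixed. By the central limit theorem, $\log|x_j|^2/(\pi\sqrt{S/3})$ tends to a Gaussian that is negative with probability $w_j/b$. The one entry that $x_j$ shares with $y_j$ is negligible on this scale. Hence $c$ converges in law to $\sum_j e_jy_j$, where the $e_j\in\{0,1\}$ have means $w_j/b$ and are independent of each other and of the $y_j$.

Two of the $e_j$ are nonzero together with probability ${\cal O}(b^{-2})$. By dominated convergence, (\ref{eq:Lambda}) thus tends in every $L^p$ to $\Lambda_T(Z_T)$, where $Z_T=(Y-\av{Y})/b$, $\Lambda_T(0)=0$ and
\begin{equation}\label{eq:slope}
\Lambda_T'(z)=\sum_j w_j\,\Prob(V_j>t_j-z)+{\cal O}(1/b)
\end{equation}
uniformly in $z$. Here $V_j=(\log|y_j|^2-\av{\log|y_j|^2})/b$. Also $0\le\Lambda_T'\le\sum_jw_j$.

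\emph{The long chain.} Finally let $T\to\infty$. Then $Z_T\to Z$ with all moments. In the Rayleigh version $V_j$ tends to a standard Gaussian, so (\ref{eq:slope}) tends to $\tilde\varphi'$. In the steady version $V_j\to0$, so it tends to $\varphi'$ almost everywhere. As the $\Lambda_T$ are uniformly Lipschitz, (\ref{eq:limit}) follows along a diagonal sequence. In particular $\sigma$ has a positive limit, and Assumption \ref{as:res} holds.

It remains to bound the shares of the path rays. By convexity, $p_t$ is at most the increase of $J$ when $\xi_t$ is raised by 1. For fixed $T$, the approximation of $J$ by a constant plus $\Lambda_T(Z_T)$ also holds in probability after this shift, because the law of $\xi_t+1$ is absolutely continuous with respect to that of $\xi_t$. So we can arrange that $\max_t p_t\le(1+\sum_jw_j)/b$ with probability tending to one. This gives Assumption \ref{as:neg}.
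\end{IEEEproof}

\subsection{Classification of the Limit Laws}

The convexity of $\varphi$ in Theorem \ref{th:ex} is forced.

\begin{theorem}\label{th:class}
Consider sequences of channels (\ref{eq:model}), with Rayleigh and steady rays, that satisfy Assumptions \ref{as:res} and \ref{as:neg}. The limits in distribution of $(I-\av{I})/\sigma$ are exactly the laws of $\varphi(Z)$ with $\varphi$ convex and nondecreasing, $\av{\varphi(Z)}=0$ and $\av{\varphi(Z)^2}\le1$.
\end{theorem}

For a random variable $X$ put
\begin{equation}
q(z)=\inf\{R:\Prob(X\le R)\ge\Phi(z)\}.
\end{equation}
This quantile function is nondecreasing and left-continuous, and $q(Z)$ has the law of $X$. Appendix \ref{app:ehr} proves the following dimension-free estimate.

\begin{lemma}\label{lem:ehr}
Let $X=f(\vec Z)$, where $f(\vec x)+|\vec x|^2/2$ is convex. Let $W\ge6$, $\omega=e^{-W^2}$ and $A=832W^2$. For $z_1,z_2\in[-W-4\omega,W]$,
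\begin{equation}\label{eq:mid}
q\Big(\frac{z_1+z_2}2-2\omega\Big)\le\frac{q(z_1)+q(z_2)}2+A .
\end{equation}
\end{lemma}

To use it, write $\xi_l=h(Z_l)$ for each Rayleigh ray, where $h=\log H$ and $H=-\log(1-\Phi)$. The constant $C_h=\sup|h''|$ is finite. Indeed, as $x\to\infty$ we have $H\sim x^2/2$, $H'\sim x$ and $0<H''<1$, so $h''\to0$. As $x\to-\infty$, $h$ is $\log\Phi$ plus a function of $\Phi$ analytic at $0$, and $-1<(\log\Phi)''<0$.

It follows that if $J$ is a finite supremum of affine functions of $\bxi$ with all slopes in $[0,p]$, then
\begin{equation}\label{eq:semi}
J\big(h(x_1),h(x_2),\dots\big)+C_h\,p\,|\vec x|^2/2\quad\text{is convex.}
\end{equation}

\begin{IEEEproof}[Proof of Theorem \ref{th:class}]
Choose $\delta\to0$ so that the event $\max_lp_l\le\delta\sigma$ has probability tending to one. Let $\tilde J\le J$ be the supremum of the tangent planes of $J$ at the points of this event. The two functions agree on the event. By Assumption \ref{as:res}, $(\tilde J-\av{I})/\sigma$ has the same limit law as $(I-\av{I})/\sigma$. Let $\varphi$ be the quantile function of that limit.

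By (\ref{eq:semi}) with $p=\delta\sigma$, the quantile function of $(\tilde J-\av{I})/\sigma$ satisfies (\ref{eq:mid}) with $C_h\delta A$ in place of $A$. Quantile functions converge at the continuity points of $\varphi$. Pass to the limit, let $W\to\infty$ and use left-continuity. This shows that $\varphi$ is midpoint convex, and being monotone it is convex. Its mean vanishes by uniform integrability, and $\av{\varphi(Z)^2}\le1$ by Fatou's lemma.

Conversely, the attainable laws form a weakly closed set. By Theorem \ref{th:ex} it contains the standardized functions (\ref{eq:hinge}), and hence every admissible $\varphi$ of variance one. If the variance is smaller, add to $\varphi$ a centered positive multiple of $(z-t)_+$ that raises it to one. The added term vanishes in probability as $t\to\infty$.
\end{IEEEproof}

\subsection{Outage Rate at Finite Size}

Define
\begin{equation}\label{eq:kappa}
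\kappa(\eps)=\frac{\av{(Z-z_\eps)_+}}{\sd\left((Z-z_\eps)_+\right)} .
\end{equation}

\begin{theorem}\label{th:out}
For every channel (\ref{eq:model}), every $\vec Q$ and $0<\eps<1/2$,
\begin{multline}\label{eq:out}
I_{out}(\eps)\ge\av{I}-\kappa(\eps)\,\sigma\\
-C_\eps\left[\log(2+\sigma)+\sigma^{1/3}\Delta^{2/3}\right].
\end{multline}
\end{theorem}

The bound needs neither assumption, but it is informative when $\sigma\gg1$ and $\Delta\ll\sigma$. It is derived in Appendix \ref{app:out}. The constant (\ref{eq:kappa}) comes from the standard single-crossing argument \cite{KN}.

\begin{lemma}\label{lem:cross}
Let $U\ge z_0$ be a nonconstant random variable, and let $\varphi$ be convex and nondecreasing on an interval containing $z_0$ and the range of $U$. If the variances are finite, then
\begin{equation}
\av{\varphi(U)}-\varphi(z_0)\le\frac{\av{U}-z_0}{\sd(U)}\,\sd(\varphi(U)).
\end{equation}
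\end{lemma}

\begin{IEEEproof}
Put $\psi=\varphi-\varphi(z_0)$ and $\ell(z)=\lambda(z-z_0)$, with $\lambda\ge0$ such that $\av{\psi(U)}=\av{\ell(U)}$. The convex function $\psi-\ell$ vanishes at $z_0$. Unless $\psi(U)=\ell(U)$ almost surely, it therefore changes sign once, from negative to positive, at some $z_1$. Multiply it by $(\psi+\ell)-(\psi+\ell)(z_1)$, which has the same signs, and average. This gives $\av{\psi(U)^2}\ge\av{\ell(U)^2}$, so $\sd(\varphi(U))\ge\lambda\,\sd(U)$.
\end{IEEEproof}

\section{Analysis of Results}\label{sec:an}

\subsection{Example: Lognormal and Tracy--Widom Limits}
If $\varphi(z)$ is proportional to $e^{\theta z}$, so is $\tilde\varphi(z)$. Theorem \ref{th:ex} then gives zero-mean Gaussian channels with $\av{I}$ of order $n$, with $\Var(I)\to1$, and with third cumulant tending to $(e^{\theta^2}+2)\sqrt{e^{\theta^2}-1}$. This can be any positive number, whereas the expansion of \cite{MS} predicts ${\cal O}(1/n)$.

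There is no conflict with the theorems for bounded correlations. The total SNR is fixed, but the SNR $s$ of the core diverges through the array gain. It may do so arbitrarily slowly compared with $n$.

With steady rays the limit can be exponential, since $H$ is convex. It can also be the standardized Tracy--Widom law. Indeed, the largest eigenvalue of a Gaussian Hermitian matrix is a convex image of $Z$ by \cite{Ehrhard}, and this property passes to weak limits.

\subsection{Range of the Outage Back-Off}

\begin{corollary}\label{cor}
Fix $0<\eps<1/2$. Under Assumptions \ref{as:res} and \ref{as:neg}, with Rayleigh and steady rays, the set of possible limits of $\beta(\eps)$ is exactly $[0,\kappa(\eps)]$. With Rayleigh rays alone it contains $[0,|z_\eps|]$ and some values larger than $|z_\eps|$.
\end{corollary}

\begin{IEEEproof}
Along a subsequence $(I-\av{I})/\sigma\to\varphi(Z)$ as in Theorem \ref{th:class}. Since $\varphi$ is continuous, $\beta\to-\varphi(z_\eps)$. This is nonnegative because $\varphi(z_\eps)\le\varphi(0)\le\av{\varphi(Z)}=0$.

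Let $U=\max(Z,z_\eps)$. Then $\av{\varphi(U)}\ge0$ and $\sd(\varphi(U))\le1$, so Lemma \ref{lem:cross} gives $-\varphi(z_\eps)\le\kappa(\eps)$. The laws of $\lambda(U-\av{U})/\sd(U)$, with $0\le\lambda\le1$, give the whole interval.

For Rayleigh rays, the lognormal limits have
\begin{equation}
\beta=\frac{1-e^{\theta z_\eps-\theta^2/2}}{\sqrt{e^{\theta^2}-1}} .
\end{equation}
This tends to $|z_\eps|$ as $\theta\to0$ and to $0$ as $\theta\to\infty$, and the set of limits is closed.

Finally take $\varphi(z)=(z+t)_+$ in Theorem \ref{th:ex}. Then $\tilde\varphi(z)=z+t+\psi(z)$, where $\psi(z)=\av{(Z-z-t)_+}$. Being 1-Lipschitz, $\tilde\varphi$ has $\sd(\tilde\varphi(Z))\le1$. Thus the limiting back-off is at least $|z_\eps|+\av{\psi(Z)}-\psi(z_\eps)$. As $t\to\infty$ we have $\log\av{\psi(Z)}\sim-t^2/4$ and $\log\psi(z_\eps)\sim-t^2/2$, so it exceeds $|z_\eps|$ for large $t$.
\end{IEEEproof}

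Table \ref{tab} compares (\ref{eq:kappa}) with the Gaussian value and with Cantelli's bound $\sqrt{(1-\eps)/\eps}$, which is all that the mean and variance imply by themselves.

\begin{table}[htb]
\caption{Back-off from the mean, in standard deviations}\label{tab}
\centering
\begin{tabular}{lcccc}
\hline
Outage probability $\eps$ & 10\% & 5\% & 1\% & 0.1\%\\
\hline
Gaussian, $|z_\eps|$ & 1.282 & 1.645 & 2.326 & 3.090\\
Worst limit, $\kappa(\eps)$ & 1.452 & 1.741 & 2.351 & 3.093\\
Arbitrary law & 3.00 & 4.36 & 9.95 & 31.6\\
\hline
\end{tabular}
\end{table}

\subsection{Role of the Two Assumptions}
Neither assumption can be dropped. For one antenna and one Rayleigh ray, $I=\log(1+\rho|g|^2)$ and $\Delta=0$. As $\rho\to\infty$, $\beta(0.01)\to3.137$, which exceeds $\kappa(0.01)$. Splitting this ray into many equal rays with the same delay leaves the law of $I$ unchanged. At fixed large $\rho$, Assumption \ref{as:neg} then holds and only Assumption \ref{as:res} fails.

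\section{Conclusion}
Large arrays, resolved delays and the absence of a dominant ray do not make the wideband mutual information Gaussian, even for zero-mean Gaussian channels. For unit-rank paths, the last two conditions make every limit law a convex image of a Gaussian, and with steady rays admitted nothing more can be said. At small outage probabilities the Gaussian formula, evaluated with the true mean and variance, is then close to the worst case.

Two questions are left open. For purely Rayleigh rays, the set of limit laws lies between the smoothed family of Theorem \ref{th:ex} and the full family of Theorem \ref{th:class}, and we have not identified it. We also do not know whether convexity persists for unresolved delays, or paths of higher rank, when $\sigma\to\infty$.

\appendices

\section{Properties of the Phase Average}\label{app:phase}

By the Cauchy--Binet formula, $e^F$ is $1$ plus the sum of the squared moduli of all minors of $\vec G\vec Q^{1/2}$. So $F(e^{\zeta_1},\dots,e^{\zeta_L})$ is smooth and plurisubharmonic. Its average over the imaginary parts is plurisubharmonic and depends only on the real parts. Hence $J$ is convex.

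Each minor is affine in $g_l$, because the ray has unit rank. As a function of $\xi_l$, $J$ is therefore bounded as $\xi_l\to-\infty$, and is at most $\xi_l+{\cal O}(1)$ as $\xi_l\to\infty$. Convexity gives $0\le p_l\le1$.

Next expand $F(g_1e^{i\theta_1},\dots,g_Le^{i\theta_L})$ in a Fourier series with coefficients $c_\gamma(\vec g)$, $\gamma\in\mathbb Z^L$. Then $I-J$ is the sum of the $c_\gamma$ with $\gamma\ne0$ and $\sum_l\gamma_lm_l\equiv0$ modulo $M$. The $c_\gamma$ are orthogonal, since the phases of the gains are uniform.

As a function of $\theta_l$ alone, $e^F$ is a positive trigonometric polynomial of degree at most one. It is thus a multiple of $|1-\zeta e^{i\theta_l}|^2$ with $|\zeta|<1$. The $k$th Fourier coefficient of its logarithm has modulus at most $1/|k|$ for $k\neq 0$. Parseval's identity in the other phases gives
\begin{equation}
\sum_{\gamma:\,\gamma_l=k}|c_\gamma|^2\le k^{-2}.
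\end{equation}
If $\gamma_l=k$, random delays satisfy the congruence with probability at most $\gcd(k,M)/M$. The average of $\Delta^2$ is therefore at most
\begin{equation}
\frac LM\sum_{k\ne0}\frac{\gcd(k,M)}{k^2}\le\frac{\pi^2}{3}\frac LM\sum_{d|M}\frac1d ,
\end{equation}
which implies (\ref{eq:delta}).

\section{Details for the Construction of Section \ref{sec:constr}}\label{app:constr}

Here $T$ and $S$ are fixed.

\subsubsection{Input Covariance}
The columns $\vec h_i$ of $\vec G$ are independent and symmetric, and $F$ is concave in $\vec Q$. Averaging over sign changes shows that $\av{I}=\av{F}$ has a diagonal maximizer, with entries $q_i$, which does not depend on $B$ or the delays. We have
\begin{equation}
\frac{\partial F}{\partial q_i}=\frac1{q_i+1/\gamma_i},\quad
\gamma_i=\vec h_i^\dagger\Big(\vec I+\sum_{j\ne i}q_j\vec h_j\vec h_j^\dagger\Big)^{-1}\vec h_i .
\end{equation}
At the maximum the means of these derivatives are at most a common multiplier, with equality when $q_i>0$. Multiplying by $q_i$ and summing shows that the multiplier is at most $1$.

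For a column of the core, $\gamma_i\ge s\,d_i^2$, where $d_i>0$ is the distance of column $i$ of $\vec H$ from the span of the others. If $q_i<1/2$, the mean derivative would exceed $1$ for large $s$, whatever $n$ is. So for large $s$, with either choice of $\vec Q$, its core block satisfies $\vec Q_c\ge\vec I/2$.

\subsubsection{Large $s$}
The core contributes to $F$ the constant $\log\det(s\vec Q_c)$ plus $\log\det((s\vec Q_c)^{-1}+\vec H^\dagger\vec H)$. The latter lies between
\begin{equation}
\log|\det\vec H|^2\quad\text{and}\quad\log\det\left(2\vec I/s+\vec H^\dagger\vec H\right).
\end{equation}
Both have all moments. For the first this follows by induction over the entries, since $\det\vec H$ is a nonzero polynomial, affine in each of them. Their difference tends to zero in every $L^p$ as $s\to\infty$, by dominated convergence.

The other block is independent of the path gains. Thus the mean of $F$ given the path amplitudes approaches (\ref{eq:Lambda}) plus a constant, uniformly in $n$.

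\subsubsection{Large $n$}
For fixed $s$, the core has fixed dimension and power, and it contributes ${\cal O}(\log n)$ to $\av{I}$ for any $\vec Q$. The other block is an i.i.d.\ Rayleigh channel of SNR $\rho+o(1)$, for which a white input is optimal \cite{Telatar}. This gives the limit of $\av{I}/n$. All $\rho_l$ are ${\cal O}(1/n)$.

\subsubsection{Large $B$}
A bundle of variance $v$ is $\sqrt{v/B}\sum_{k\le B}g_k$. Given the amplitudes, its law converges almost surely to ${\cal CN}(0,v)$ by Lindeberg's theorem, and its second moment converges to $v$. Now $F$ is a Lipschitz function of the entries of $\vec G$. Hence $J$ converges almost surely to the mean of $F$ given the path amplitudes. By Jensen's inequality it is bounded in every $L^p$, so it converges in every $L^p$.

The Lipschitz property also bounds the share of a bundled ray by a constant times $|g_k|/\sqrt B$. The largest of these tends to zero in probability.

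\subsubsection{Large $M$}
By Lemma \ref{lem:phase}, as $M\to\infty$ most delay vectors have distinct entries and $\Delta\to0$. The moments of $I-J$ are bounded in terms of those of $F$. So $I-J\to0$ in every $L^p$.

\section{Derivation of (\ref{eq:mid})}\label{app:ehr}

Let $P(R)=\Prob(f(\vec Z)\le R)$, $K\ge1$ and $\eta=\Phi(-K)$. We show that $P(R_i)\ge\Phi(z_i)+\eta$ for $i=1,2$ implies
\begin{equation}\label{eq:three}
P\Big(\frac{R_1+R_2}2+208K^2\Big)\ge\Phi\Big(\frac{z_1+z_2}2\Big)-\eta .
\end{equation}
This suffices. Indeed, for $K=2W$ and $|z|\le W+1$,
\begin{equation}
\Phi(z)-\Phi(z-\omega)\ge\omega\,\Phi'(W+2)\ge e^{-2W^2}\ge\eta ,
\end{equation}
so (\ref{eq:three}), with $R_i=q(z_i)$ and with $z_i-\omega$ in place of $z_i$, yields (\ref{eq:mid}).

\subsubsection{Reduction}
We may assume that $f$ is constant outside a compact set. To see this, note that at each point $f$ is touched from below by a paraboloid with Hessian $-\vec I$. Take the supremum of these paraboloids over the points of a ball, and then the maximum with the least value of $f$ on the ball. The result satisfies the hypothesis, equals $f$ on the ball and is constant far away. Its distribution function tends uniformly to $P$ as the ball grows.

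\subsubsection{Heat Flow}
Put $\lambda=48K$, $\alpha(r)=[r]_{-3K}^{K}$ and $\chi(r)=\int_0^1[r+\tau]_{-K}^{K}\,d\tau$. Then
\begin{equation}\label{eq:init}
\chi\Big(\frac{r_1+r_2}2\Big)\ge\frac{\alpha(r_1)+\alpha(r_2)}2 .
\end{equation}
For if some $r_i\le-3K$, the right side is at most $-K$. Otherwise it is at most $\min((r_1+r_2)/2,K)$.

Let $R_i'=R_i+\lambda K$ and $f_t=f(\vec x+\sqrt t\,\vec Z)$. For $0\le t\le1$ define
\begin{align}
a_i(t,\vec x)&=\Phi^{-1}\av{\Phi\left(\alpha((R_i'-f_t)/\lambda)\right)},\\
c(t,\vec x,R)&=\Phi^{-1}\av{\Phi\left(\chi((R-f_t)/\lambda)\right)}.
\end{align}
For $t>0$ the heat equation shows that each of these solves
\begin{equation}\label{eq:pde}
\partial_tu=\tfrac12\nabla^2u-\tfrac12u\,|\nabla u|^2 .
\end{equation}
Moreover,
\begin{equation}\label{eq:bounds}
-3K\le a_i\le K,\quad|\nabla c|\le t^{-1/2},\quad0\le\partial_Rc\le1/\lambda .
\end{equation}
The second bound follows by differentiating the heat kernel, since among functions $0\le v\le1$ of given mean, $\av{Z_1v(\vec Z)}$ is largest for the indicator of a half-space. The third follows from $0\le\chi'\le1$ and Jensen's inequality for the concave function $\Phi'\circ\Phi^{-1}$.

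\subsubsection{Maximum Principle}
Let $\vec d=\vec x-\vec y$ and
\begin{align}
R&=\frac{R_1'+R_2'}2+\frac{1+\sqrt t}8|\vec d|^2+64K^2\sqrt t,\\
D&=\frac{a_1(t,\vec x)+a_2(t,\vec y)}2-c\Big(t,\frac{\vec x+\vec y}2,R\Big).
\end{align}
We claim that $D\le0$. At $t=0$ this follows from (\ref{eq:init}), because the hypothesis gives
\begin{equation}
f\Big(\frac{\vec x+\vec y}2\Big)\le\frac{f(\vec x)+f(\vec y)}2+\frac{|\vec d|^2}8 .
\end{equation}
Also $\limsup D\le0$ as $|\vec x|+|\vec y|\to\infty$, uniformly in $t$. If $|\vec d|$ is large, then $c=K$. If $|\vec d|$ stays bounded, all three functions approach their values for constant $f$, and (\ref{eq:init}) applies.

If the claim fails, $D-\theta t$ therefore has a positive maximum at some $t>0$, for some $\theta>0$. There $D>0$ and $\partial_tD\ge\theta$. Write $\vec p=\nabla c$ and $r=\partial_Rc$. Stationarity in $\vec x$ and $\vec y$ gives
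\begin{equation}
\nabla a_1=\vec p+\vec w,\quad\nabla a_2=\vec p-\vec w,\quad\vec w=\tfrac12(1+\sqrt t)\,r\,\vec d .
\end{equation}
Translating $\vec x$ and $\vec y$ together leaves $R$ fixed, so $(\nabla^2a_1+\nabla^2a_2)/2\le\nabla^2c$. Then (\ref{eq:pde}) gives
\begin{align}
\partial_tD\le{}&-\frac D2|\vec p|^2-\frac{a_1-a_2}2\,\vec p\cdot\vec w-\frac{a_1+a_2}4|\vec w|^2\nonumber\\
&-\frac r{\sqrt t}\Big(\frac{|\vec d|^2}{16}+32K^2\Big).
\end{align}
By (\ref{eq:bounds}) and $|\vec w|\le r|\vec d|$, the second term is at most
\begin{equation}
\frac{2Kr|\vec d|}{\sqrt t}\le\frac r{\sqrt t}\Big(\frac{|\vec d|^2}{32}+32K^2\Big).
\end{equation}
The third is at most $3Kr|\vec d|^2/(2\lambda)=r|\vec d|^2/32$. Thus $\partial_tD\le0$, a contradiction.

Finally set $t=1$ and $\vec x=\vec y=\vec 0$. We have $\Phi(a_i)\ge\Phi(K)P(R_i)\ge\Phi(z_i)$, so $c\ge(z_1+z_2)/2$. Since $\chi=-K$ below $-K-1$, we also have $\Phi(c)\le\eta+P(R+\lambda(K+1))$. Here $R=(R_1+R_2)/2+112K^2$ and $\lambda(K+1)\le96K^2$. This proves (\ref{eq:three}).

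\section{Derivation of (\ref{eq:out})}\label{app:out}

By Lemma \ref{lem:phase} and (\ref{eq:semi}), Lemma \ref{lem:ehr} applies to $X=J/C_h$. Let $v=\sd(X)$, take $z_0\in[z_{\eps/2},z_\eps]$, and let $W\ge\max(6,|z_0|)$.

\subsubsection{Convex Envelope}
For $z_1,z_2\in[-W,W]$ and $z=\mu z_1+(1-\mu)z_2$ with $0\le\mu\le1$,
\begin{equation}
q(z-4\omega)\le\mu\,q(z_1)+(1-\mu)\,q(z_2)+2A .
\end{equation}
For dyadic $\mu$ this follows by induction on the denominator. The point $z$ is the midpoint of an endpoint and an earlier dyadic point $z'$, and we apply (\ref{eq:mid}) to that endpoint and $z'-4\omega$. Left-continuity gives all $\mu$.

The greatest convex minorant $\varphi$ of $q$ on $[-W,W]$ is nondecreasing, and it therefore satisfies
\begin{equation}
q(z-4\omega)-2A\le\varphi(z)\le q(z).
\end{equation}
For $-W\le z\le W-2$, convexity now gives
\begin{align}
0\le q(z)-\varphi(z)&\le2A+4\omega\left[\varphi(W)-\varphi(W-1)\right]\nonumber\\
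&\le2A+4\omega\left[q(W)-q(0)+2A\right]\nonumber\\
&\le C\big(W^2+v\,e^{-W^2/2}\big).\label{eq:close}
\end{align}
The last step uses Chebyshev's inequality in the form $|q(z)-\av{X}|\le v\,\Phi(-|z|)^{-1/2}$.

\subsubsection{Back-Off of $J$}
Let $U=[Z]_{z_0}^{W-2}$. Clipping does not increase variance, so $\sd(q(U))\le v$. By the Cauchy--Schwarz inequality,
\begin{equation}
\av{X}-\av{q(U)}\le\av{(q(Z)-q(0))\,1_{Z>W-2}}\le Cv\,e^{-W^2/9}.
\end{equation}
Since $U$ is within $e^{-W^2/9}$ of $\max(Z,z_0)$ in $L^2$,
\begin{equation}
\frac{\av{U}-z_0}{\sd(U)}\le\kappa(\Phi(z_0))+C_\eps e^{-W^2/9}.
\end{equation}
Apply Lemma \ref{lem:cross} to $\varphi$ and $U$, and use (\ref{eq:close}) to replace $\varphi$ by $q$. This gives
\begin{equation}
\av{X}-q(z_0)\le\kappa(\Phi(z_0))\,v+C_\eps\big(W^2+v\,e^{-W^2/9}\big).
\end{equation}
Choose $W=\max(6,|z_0|,3\sqrt{\log(2+v)})$. Since $\av{J}=\av{I}$ and $\sd(J)\le\sigma$, for $\eps'\in[\eps/2,\eps]$ the $\eps'$-quantile of $J$ is at least
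\begin{equation}\label{eq:Jout}
\av{I}-\kappa(\eps')\,\sigma-C_\eps\log(2+\sigma).
\end{equation}

\subsubsection{From $J$ to $I$}
If $\Delta=0$ we are done. Otherwise put $t=\sqrt{2/\eps}\,\sigma^{1/3}\Delta^{2/3}$ and $\eps'=\eps-\Delta^2/t^2$. Then $\eps-\eps'=(\eps/2)(\Delta/\sigma)^{2/3}\le\eps/2$. By Chebyshev's inequality,
\begin{equation}
\Prob(I\le R-t)\le\Prob(J\le R)+\eps-\eps' ,
\end{equation}
so $I_{out}(\eps)$ is at least (\ref{eq:Jout}) minus $t$. As $\kappa$ is Lipschitz on $[\eps/2,\eps]$, (\ref{eq:out}) follows.

\end{document}
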